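# Memory Never Fades: The Implicit Bias of Adam on Deep Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers forget past gradients at a geometric rate, so their memory is usually treated as a small correction to a memoryless method. For Adam that method is sign descent, and Adam is therefore expected to maximize the $\ell_\infty$ margin. We show that this picture fails for deep homogeneous networks trained with full batches, a constant learning rate and no stability constant. From depth three on, the gradients vanish slightly faster than the optimizer forgets them. On every run that fits the data with positive margin and without unbounded spikes, the rescaled preconditioner converges to a matrix $P$ in which every past gradient keeps a positive weight. The limit directions are KKT points of margin maximization in the norm $(\theta^\top P\theta)^{1/2}$. At depth one or two, the rescaled preconditioner diverges. We prove that our hypotheses on the run follow from inequalities at a single step. The theory is in discrete time and covers ReLU networks, momentum, bias correction and Shampoo. As an application, we give a three-layer problem on which Lion has zero test error, while memory drives the test error of Adam arbitrarily close to chance.

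## 1 Introduction

Most optimizers in deep learning build their updates from exponential averages of past gradients. Cattaneo and Shigida [1] show that, over a finite horizon, this memory can be replaced by a correction proportional to the learning rate. For Adam with a small stability constant, the leading term is sign descent. Their motivating questions concern the end of training: which solution does memory select, and does it explain why Lion can generalize better than Adam?

Existing long-run theory suggests that memory plays no role in this selection. Without a stability constant, Adam has the same $\ell_\infty$-margin bias as sign descent, both for linear models [2] and for smooth homogeneous networks [3]. These results require a decaying learning rate. We show that the answer is different when the learning rate is constant.

We consider the iteration
$$
\theta_{n+1}=\theta_n-h\,\Phi(\hat V_n)^{-1}\hat m_n, \tag{1}
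$$
where $\theta_n\in\mathbb R^d$, $h>0$, $g_k=\nabla\mathcal L(\theta_k)$, and
$$
\hat m_n=\frac{1-\beta_1}{1-\beta_1^{n+1}}\sum_{k=0}^n\beta_1^{n-k}g_k,\qquad
\hat V_n=\frac{1-\beta_2}{1-\beta_2^{n+1}}\sum_{k=0}^n\beta_2^{n-k}g_kg_k^\top .
$$
Throughout, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. A pseudo-inverse is used while $\Phi(\hat V_n)$ is singular.

**Example 1.1** (Adam [4]). Take $\Phi(V)=\operatorname{diag}(V_{11},\dots,V_{dd})^{1/2}$. The case $\beta_1=0$ is RMSProp with bias correction.

**Example 1.2** (Shampoo [5], with exponential averaging). For a weight matrix with gradient $G$, the averages $S$ of $GG^\top$ and $S'$ of $G^\top G$ are partial traces of a diagonal block of $\hat V_n$. Take $\Phi$ block diagonal, with blocks $(S')^{1/4}\otimes S^{1/4}$.

We compare these with an optimizer that keeps no second moment.

**Example 1.3** (Lion [6]). For $\rho_1,\rho_2\in[0,1)$,
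$$
\theta_{n+1}=\theta_n-h\operatorname{sign}\Big((1-\rho_1)g_n+\rho_1(1-\rho_2)\sum_{k<n}\rho_2^{n-1-k}g_k\Big).
$$
The case $\rho_1=0$ is sign descent.

Up to a scalar factor, $\hat V_n$ equals
$$
V_n=\sum_{k=0}^n\beta_2^{-k}g_kg_k^\top. \tag{2}
$$
If this series diverges, the share of any fixed gradient in $\operatorname{tr}\hat V_n$ tends to zero. If it converges, no gradient is ever forgotten. Our main finding is that depth decides between these alternatives, and that the sum of the series determines the implicit bias.

Section 2 explains the mechanism, and Section 3 states the general results. Section 4 proves a generalization gap between Adam and Lion. Section 5 gives two further consequences, and Section 6 discusses limitations. Related work and all proofs are in the appendices.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\langle x,y\rangle_P=x^\top Py$ and $|x|_P^2=\langle x,x\rangle_P$. We put $R_n=|\theta_n|$, $P_n=\Phi(V_n)$ and $r=\frac12\log(1/\beta_2)$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Squares and quotients of vectors are taken componentwise.

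## 2 Building Intuition: Depth Makes Memory Permanent

This section is heuristic. Consider Adam with $\beta_1=0$ and large $n$. By (2), it is AdaGrad applied to the amplified gradients $e^{rk}g_k$:
$$
\theta_{n+1}-\theta_n\approx-\frac{h}{\sqrt{1-\beta_2}}\;\frac{e^{rn}g_n}{\big(\sum_{k\le n}e^{2rk}g_k^2\big)^{1/2}} .
$$

Let $q_n$ be the smallest margin on the training set. Up to polynomial factors, $|g_n|$ is $e^{-q_n}$. The steps shrink exponentially when $q_n$ runs ahead of $rn$, and they grow when it lags behind. This feedback holds $q_n$ near $rn$.

For a network that is homogeneous of degree $L$, we then have $R_n\approx n^{1/L}$, so the steps are of order $n^{1/L-1}$. Each step increases the logarithm of the denominator in proportion to its own square. The total increase is therefore comparable to
$$
\sum_n n^{2/L-2},
$$
which is finite exactly when $L>2$. In that case Adam turns into gradient descent with a fixed preconditioner and an exponentially growing learning rate.

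## 3 General Theory: The Solution Selected by Memory

Let $f_1(\theta),\dots,f_N(\theta)$ be the margins of the network on the training set. Put $q=\min_jf_j$ and $q_n=q(\theta_n)$.

**Assumption 3.1** (Network and loss).

1. Each $f_j$ is continuous. There is a finite partition of $\mathbb R^d$ into sets $\mathcal C_\sigma$, invariant under positive scaling, such that $f_j$ agrees on $\mathcal C_\sigma$ with a homogeneous polynomial $f_{j\sigma}$ of degree $L\ge1$. On $\mathcal C_\sigma$ we define $\nabla f_j=\nabla f_{j\sigma}$.
2. $\mathcal L=F(f_1,\dots,f_N)$ with $F\in C^1$, and $\nabla\mathcal L=\sum_j\partial_jF\,\nabla f_j$. Wherever $q\ge0$, we have $\mathcal L\asymp e^{-q}$ and $-\partial_jF\asymp e^{-f_j}$.

Part 1 holds for ReLU networks of depth $L$ without biases. There $\sigma$ is the activation pattern, and $\nabla f_j$ is the output of backpropagation. Part 2 holds for the exponential loss $\sum_je^{-f_j}$ and the logistic loss. It also holds for cross-entropy, with one index $j$ for each example and incorrect class.

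**Assumption 3.2** (Preconditioner). The map $\Phi$ from positive semidefinite matrices to positive semidefinite matrices is continuous and vanishes only at zero. It satisfies $\Phi(tV)=\sqrt t\,\Phi(V)$ for $t>0$. If $\Phi(V)\succ0$ and $V'\succeq V$, then $\Phi(V')\succ0$.

Examples 1.1 and 1.2 satisfy this assumption. Both assumptions are in force from now on.

Define
$$
D(\omega)=\operatorname{conv}\{\nabla f_{j\sigma}(\omega):\ \omega\in\overline{\mathcal C_\sigma},\ f_j(\omega)=q(\omega)\}.
$$
For $P\succ0$, a unit vector $\omega$ is a *$P$-KKT direction* if $q(\omega)>0$ and $sP\omega\in D(\omega)$ for some $s>0$. Equivalently, a positive multiple of $\omega$ satisfies the KKT conditions of
$$
\min_\theta\ \theta^\top P\theta\quad\text{subject to}\quad f_j(\theta)\ge1,\quad j=1,\dots,N. \tag{3}
$$
At kinks, gradients are replaced here by convex combinations of limits of backpropagated gradients. The corresponding normalized margin is $\gamma_P(\theta)=q(\theta)/|\theta|_P^L$.

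We measure steps by
$$
\Delta_n=R_n^{L-1}\big(|\theta_{n+1}-\theta_n|+|\theta_n-\theta_{n-1}|\big).
$$
The factor $R_n^{L-1}$ is the order of the local Lipschitz constant of the margins. Thus a bound on $\Delta_n$ excludes steps that are long enough to change the loss by an unbounded factor.

### 3.1 Identifying the Limit

The first theorem holds for every $h$, $\beta_1$ and $\beta_2$ allowed in (1).

**Theorem 3.3** (Permanent memory). *Suppose that $P_n$ is invertible for some $n$ and that*
$$
R_n\to\infty,\qquad \liminf_n q_n/R_n^L>0. \tag{4}
$$

*(a) If $L\le2$, then $\operatorname{tr}V_n\to\infty$.*

*(b) If $L\ge3$ and $\sup_n\Delta_n<\infty$, then the series (2) converges and*
$$
\boxed{\,P=\Phi\Big(\sum_{k=0}^\infty\beta_2^{-k}g_kg_k^\top\Big)\succ0.\,} \tag{5}
$$
*The margin $\gamma_P(\theta_n)$ converges, and every limit point of $\theta_n/R_n$ is a $P$-KKT direction. Moreover,*
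$$
R_n\asymp n^{1/L},\qquad \mathcal L(\theta_n)\asymp\beta_2^{n/2}\,n^{2/L-2}.
$$

The proof is in Appendix C. For Adam, the objective in (3) is $\sum_ip_i\theta_i^2$, where $p_i^2=\sum_k\beta_2^{-k}g_{k,i}^2$. A parameter that receives a large gradient early in training is penalized forever. The exponential rate of the loss depends on $\beta_2$ alone.

### 3.2 A Criterion at a Single Step

Theorem 3.3 assumes properties of the whole run. They follow from inequalities at one step.

**Theorem 3.4** (Criterion for permanent memory). *Let $L\ge3$. Fix the network, the loss, $\Phi$, $\beta_1$ and $\kappa\ge1$. There is $\delta>0$, independent of $h$ and $\beta_2$, with the following property. Suppose that at some step $n_0$ the matrix $P_{n_0-1}$ is invertible, $P_{n_0}$ has condition number at most $\kappa$, and*
$$
q_{n_0}\ge\frac{R_{n_0}^L}{\kappa},\qquad R_{n_0}\ge\frac1\delta,\qquad
\max\Big\{1-\beta_2,\ \frac1{n_0},\ \Delta_{n_0}\Big\}\le\delta\min\big\{1,\ hR_{n_0}^{L/2-1}\big\}.
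$$
*Then all hypotheses and conclusions of Theorem 3.3(b) hold, and $\frac12P_{n_0}\preceq P\preceq2P_{n_0}$.*

The proof is in Appendix D. For Adam with long memory on a smooth network, the criterion follows from the usual hypothesis that the loss drops below one [7].

**Corollary 3.5** (Adam with long memory). *Consider Adam with the exponential loss and $L\ge3$. Let $\nabla\mathcal L$ be continuous at $\theta_0$, with no zero coordinate there. Fix $\beta_1$, $T>0$ and $\gamma\in(0,1)$. There is $h_0>0$ such that the conclusions of Theorem 3.3(b) hold for every run satisfying the following conditions:*

1. *$h\le h_0$ and $1-\beta_2\le h_0h$.*
2. *$\mathcal L(\theta_n)\le1-\gamma$ for some $n\le T/h$.*
3. *Either all $\nabla f_j$ are continuous, or $q_n\ge\gamma R_n^L$ for all $n\ge T/h$.*

The proof is in Appendix E.

## 4 Application: Generalization of Adam and Lion

The weights $p_i$ can penalize the most informative feature. We now show that this can destroy generalization.

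Fix $\varepsilon\in(0,\frac12)$, a sample size $N$ and a scale $M\ge2$. The label $y$ is uniform on $\{\pm1\}$. The input is $x=yz\in\mathbb R^{1+N}$, where $z$ is independent of $y$ and
$$
z=\begin{cases}(M,0)&\text{with probability }\varepsilon\quad\text{(an easy example)},\\ (1,\xi)&\text{otherwise}\quad\text{(a hard example)},\end{cases}
\qquad \xi\sim\operatorname{Unif}\Big[-\frac1{2N},\frac1{2N}\Big]^N.
$$
The first feature determines the label, and the others are noise.

We train the model $x\mapsto a^2\langle w,x\rangle$, a three-layer linear network of width one with tied upper weights. We use the exponential loss on $N$ independent examples. Writing $w=(w_0,w_\perp)$, we start from $a=1$ and $w=(1/M,0)$.

**Theorem 4.1.** *For every $\varepsilon$ and all large $N$, there is $M$ such that the following holds with probability at least $1-\varepsilon$ over the sample.*

*(a) Lion and sign descent have zero test error at every step, for all hyperparameters. Every KKT direction of $\ell_\infty$ or $\ell_2$ margin maximization also has zero test error.*

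*(b) For each $\beta_1$ there is $h_0>0$ such that Adam with $h\le h_0$ and $1-\beta_2\le h_0h$ drives the training loss to zero, while its test error converges to a limit of at least $\frac12-\varepsilon$.*

The proof is in Appendix F. It makes no assumption about the trajectory. The easy examples are fitted almost immediately, but their gradients remain in (5). Adam then treats the informative weight as expensive and fits the hard examples with noise.

In particular, the limit of Adam is not an $\ell_\infty$ KKT direction. Adam without memory is sign descent, so memory accounts for the entire gap. This proves an instance of the proposal in [1] that memory can make Adam generalize worse than Lion. The mechanism differs from the gradient-norm correction derived there.

## 5 Further Implications

Both results of this section are proved in Appendix G.

### 5.1 A Speed Limit for Adam

On the problem of Section 4, sign descent makes $R_n$ grow linearly. When $L\ge2$, Adam cannot do so while keeping a positive margin, even if spikes are allowed.

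**Proposition 5.1.** *For Adam, if some $P_n$ is invertible and (4) holds, then $R_n=O(n^{1/L})$.*

The margins therefore grow by $O(1)$ per step on average. The hypothesis $\sup_n\Delta_n<\infty$ asks that individual steps stay on this scale.

### 5.2 What Lion Remembers

The memory of Lion can also become permanent, but it retains only one sign per parameter.

**Proposition 5.2.** *Fix $\theta_0$, $h$ and $\rho_1\in(0,1)$. For almost every $\rho_2\in(0,1)$, if the Lion iterates satisfy $q_n/n\to\infty$, then the update is eventually constant. Each coordinate of $\theta_n/(hn)$ then converges to $1$ or $-1$, unless its gradient vanishes at every step.*

When $L\ge2$, the hypothesis holds whenever the norm grows linearly and (4) holds. On such runs, Lion converges in direction to a network whose trained weights are binary.

## 6 Limitations and Future Directions

We take the stability constant to be zero, as in [2, 3]. With a positive constant, our results are relevant only until that constant dominates the second moment. They do not conflict with the finite-horizon bounds of [1], which keep it positive. We do not treat weight decay, mini-batches or parameters of (1) that never receive a gradient.

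We have not shown that every run avoids spikes. Theorem 3.4 and Corollary 3.5 give sufficient conditions, with constants obtained by compactness. Late spikes do occur in practice [8], and they can overwrite the preconditioner.

Theorem 3.3 describes limit points and does not prove that the direction converges. For $L\le2$, it shows that the series (2) diverges but does not identify the limit. Finally, Theorem 4.1 concerns a constructed distribution and does not rank the two optimizers in general.

## A Related Literature

Lyu and Li [7] proved that gradient methods on homogeneous networks approach KKT directions of the $\ell_2$ margin. Schechtman and Schreuder [9] treat discrete steps on nonsmooth networks, and Tsilivis, Vardi and Kempe [10] treat steepest descent in other norms.

For Adam, $\ell_\infty$ geometry appears in [2, 3] and, with weight decay, in [11]. The closest of these works is [3]. It studies smooth networks in continuous time with a decaying learning rate, and it assumes directional convergence. Baek, Song and Yun [12] show that mini-batching can remove the $\ell_\infty$ bias for linear models. The effect studied here occurs with full batches.

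A weighted $\ell_2$ bias that depends on the trajectory is known for AdaGrad [13, 14, 15], which never discounts old gradients. Wang et al. [15] contrast it with exponential averaging, for which a positive stability constant gives the unweighted $\ell_2$ bias. We show that without that constant, exponential averaging acquires a bias of the AdaGrad type from depth three on. The observation that a stale second moment acts as an exponentially growing learning rate appears in [16] for degenerate polynomial minima.

Our proofs use several known ideas. These are the Cauchy–Schwarz argument for the margin from [7], the chain rule for continuous selections from [17], and the use of noncritical values as barriers from [18, 9]. Continuous limits of Adam with long memory are studied in [19].

## B Auxiliary Results

Put
$$
m_n=\sum_{k\le n}\beta_1^{n-k}g_k,\qquad
b_n=\frac{h(1-\beta_1)}{1-\beta_1^{n+1}}\Big(\sum_{k\le n}\beta_2^{-k}\Big)^{1/2},\qquad
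c_n=\Big(\sum_{k\le n}\beta_2^k\Big)^{-1}.
$$
Then $c_n\le1-\beta_2+\frac1{n+1}$ and $b_n/b_{n-1}\le(1-c_n)^{-1/2}$. Also,
$$
\theta_{n+1}-\theta_n=-b_nP_n^{-1}m_n,\qquad
\operatorname{tr}(V_n-V_{n-1})\le\frac{c_n|b_ng_n|^2}{(1-\beta_1)^2h^2}. \tag{6}
$$
Both relations are preserved if we divide all $b_n$ and $P_n$ by one constant and all $V_n$ by its square. Everything in this appendix remains valid after such a normalization. Assumption 3.2 and compactness give $\|P_n\|\asymp(\operatorname{tr}V_n)^{1/2}$.

On the ball of radius $R$, the functions $f_j$ and $q$ are $CR^{L-1}$-Lipschitz. If $q_n\ge0$, then
$$
g_n=-W_n\sum_j\lambda_{n,j}\nabla f_j(\theta_n),\qquad W_n\asymp e^{-q_n},\qquad \lambda_{n,j}\le Ce^{q_n-f_j(\theta_n)}, \tag{7}
$$
where $\lambda_n$ is a probability vector. If $q_n\ge R_n^L/K$, Euler's identity $\langle\nabla f_j,\theta\rangle=Lf_j$ gives $|g_n|\asymp W_nR_n^{L-1}$, with constants depending on $K$.

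**Removing the momentum.** Let $B_n=\sum_{k\ge n}\beta_1^{k-n}b_k$, which is finite because $\beta_1^2<\beta_2$. Let $\pi_n=\beta_1B_nm_{n-1}$. Since $B_k=b_k+\beta_1B_{k+1}$, sums over $n\le k<n'$ satisfy
$$
\sum b_km_k=\sum B_kg_k+\pi_n-\pi_{n'},\qquad \sum b_k|m_k|\le|\pi_n|+\sum B_k|g_k|. \tag{8}
$$
We measure progress by
$$
\alpha_k=B_kW_kR_k^{2L-2}.
$$

**Regular steps.** Let $L\ge3$. Fix $K\ge1$, a large number $A$, and a matrix $P$ with $K^{-1}I\preceq P\preceq KI$. Call step $k$ *regular* if $P_{k-1}$ is invertible and
$$
\|P_k-P\|\le A^{-2},\quad R_k\ge A^2,\quad q_k\ge R_k^L/K,\quad \Delta_k\le K,\quad B_k\le K\min\{b_{k-1},b_k\}.
$$
In the rest of this appendix, constants depend only on the network, the loss, $\Phi$ and $K$, unless stated otherwise.

At a regular step, $\|P_{k-1}\|\le C\|P_k\|\le C$. Hence (6) gives $B_k(|m_k|+|m_{k-1}|)\le C\Delta_kR_k^{1-L}$. It follows that
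$$
\alpha_k\le C\Delta_k,\qquad |\pi_k|+|\pi_{k+1}|\le CR_k^{1-L},\qquad \alpha_k\asymp b_ke^{-q_k}q_k^{2-2/L}. \tag{9}
$$
The last relation uses only the conditions on $q_k$ and $B_k$.

A *stretch* is an interval $[n,n')$ of regular steps, and its *mass* is $\sum_{n\le k<n'}\alpha_k$. Suppose the mass is at most $2A$. By (8) and (9), the path has length at most $CA^{3-2L}\le1$, so $R_k\asymp R_n$ along it. Applying (8) again gives
$$
\sum_{n\le k<n'}|\theta_{k+1}-\theta_k|\le CAR_n^{1-L}. \tag{10}
$$
On such a stretch, $q$ changes by at most $CA$. The direction, $\log R$ and $\gamma_P$ change by at most $CAR_n^{-L}$.

A *block* is a stretch with mass in $[A,2A]$. Since $\alpha_k\le C\le A$, every finite stretch splits into blocks and a remainder of mass less than $A$.

**Barriers.** Let $\mathcal K$ be the set of pairs $(\omega,P)$ with $|\omega|=1$, $P\succ0$ and $sP\omega\in D(\omega)$ for some $s\ge0$. It is relatively closed, because $D$ is locally bounded and has a closed graph. Call $u>0$ a *$\zeta$-barrier* for $P$ if, for all unit vectors $\omega$,
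$$
|\gamma_P(\omega)-u|\le\zeta\quad\Longrightarrow\quad\operatorname{dist}((\omega,P),\mathcal K)\ge\zeta .
$$
A barrier remains one when $\zeta$ is decreased.

**Lemma B.1.** *Fix $P\succ0$. For all but finitely many $u>0$, there is $\zeta>0$ such that $u$ is a $\zeta$-barrier for every $P'$ with $\|P'-P\|\le\zeta$.*

*Proof.* Scale a $P$-KKT direction to a point $\theta$ with $|\theta|_P=1$. Let $J$ be the set of pairs $(j,\sigma)$ that generate $D(\theta)$, and let $\lambda$ be the weights in the KKT condition. Then $(\theta,\lambda)$ is a critical point of the polynomial $\sum_J\lambda_{j\sigma}f_{j\sigma}(\theta)$ on the manifold $\{|\theta|_P=1\}\times\{\sum_J\lambda_{j\sigma}=1\}$. The critical value is $\gamma_P(\theta)$.

For each $J$, the set of critical values is semialgebraic and has measure zero by Sard's theorem, so it is finite. For any other $u$, the compact set $\{(\omega,P):|\omega|=1,\ \gamma_P(\omega)=u\}$ is disjoint from $\mathcal K$. The claim follows by compactness. ∎

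The margin need not increase at each step, because of momentum and kinks. The next lemma shows that it increases over blocks.

**Lemma B.2.** *Fix $K$ and $\zeta>0$. For all sufficiently large $A$, the following holds uniformly over runs, hyperparameters and $P$.*

*(a) Every block $[n,n')$ satisfies $q_{n'}\ge q_n+1$.*

*(b) If also $\operatorname{dist}((\theta_n/R_n,P),\mathcal K)\ge\zeta$, then $\gamma_P(\theta_{n'})\ge\gamma_P(\theta_n)+R_n^{-L}$.*

*(c) Let $u$ be a $\zeta$-barrier for $P$. If a stretch $[n,n')$ has $\gamma_P(\theta_n)\ge u$, then $\gamma_P(\theta_k)\ge u-\zeta$ for $n\le k\le n'$.*

*Proof.* Suppose (a) or (b) fails along a sequence of blocks with $A\to\infty$. Write $\Lambda$ for the mass and $R=R_n$. Passing to a subsequence, assume that $\theta_n/R\to\omega$ and that the matrices $P$ converge. We denote their limit by $P$ as well.

*Rescaling.* Define
$$
t_k=\frac1\Lambda\sum_{n\le l<k}\alpha_l,\qquad y_k=\frac{R^{L-1}}\Lambda(\theta_k-\theta_n),\qquad \phi_k=\frac{q_k-q_n}\Lambda .
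$$
The points $t_k$ partition $[0,1]$ with mesh tending to zero. By (10), $\theta_k/R\to\omega$ uniformly on the block.

Consider the step functions equal to $\lambda_{k,j}\mathbf 1\{\theta_k\in\mathcal C_\sigma\}$ on $[t_k,t_{k+1})$. Along a subsequence they converge weak-$*$ in $L^\infty$ to nonnegative functions $\lambda_{j\sigma}(t)$ with sum one.

Replacing $P_k$ by $P$ in (6) changes $y_k$ by $o(1)$. The boundary terms in (8) contribute $O(1/\Lambda)$. Hence $\max_k|y_k-y(t_k)|\to0$, where
$$
y(t)=P^{-1}\int_0^t\sum_{j,\sigma}\lambda_{j\sigma}(s)\nabla f_{j\sigma}(\omega)\,ds .
$$
We have $|\phi_k-\phi_l|\le C|y_k-y_l|$. Along a further subsequence, therefore, $\max_k|\phi_k-\phi(t_k)|\to0$ for a Lipschitz function $\phi$ with $\phi(0)=0$.

*A chain rule in the limit.* We may assume that $(f_{j\sigma}(\theta_n)-q_n)/\Lambda\to a_{j\sigma}\in[-\infty,\infty]$. If $t_k\to t$, then
$$
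\frac{f_{j\sigma}(\theta_k)-q_k}{\Lambda}\to e_{j\sigma}(t):=a_{j\sigma}+\langle\nabla f_{j\sigma}(\omega),y(t)\rangle-\phi(t).
$$
By (7), the step function with index $(j,\sigma)$ is at most $C\exp(-|f_{j\sigma}(\theta_k)-q_k|)$. Since $\Lambda\to\infty$, we get $\lambda_{j\sigma}=0$ almost everywhere on $\{e_{j\sigma}\ne0\}$.

A Lipschitz function has zero derivative almost everywhere on its zero set. So, for almost every $t$, we have $\phi'=\langle\nabla f_{j\sigma}(\omega),y'\rangle$ whenever $\lambda_{j\sigma}(t)>0$. Averaging with the weights $\lambda_{j\sigma}$ gives $\phi'=|y'|_P^2$. With $Y=y(1)$, Jensen's inequality yields
$$
\phi(1)\ge|Y|_P^2 .
$$

*Parts (a) and (b).* If $\int\lambda_{j\sigma}>0$, then $\omega\in\overline{\mathcal C_\sigma}$ and $a_{j\sigma}$ is finite. Because $\Lambda/R^L\to0$, this implies $f_j(\omega)=q(\omega)$. Thus $PY\in D(\omega)$, and Euler's identity gives $\langle\omega,Y\rangle_P=Lq(\omega)>0$.

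It follows that $\phi(1)>0$, so $q_{n'}-q_n\to\infty$. Moreover,
$$
\frac{R^L}\Lambda\big(\gamma_P(\theta_{n'})-\gamma_P(\theta_n)\big)\to
\frac1{|\omega|_P^L}\Big(\phi(1)-\frac{Lq(\omega)\langle\omega,Y\rangle_P}{|\omega|_P^2}\Big)
\ge\frac1{|\omega|_P^L}\Big(|Y|_P^2-\frac{\langle\omega,Y\rangle_P^2}{|\omega|_P^2}\Big).
$$
The last expression is positive unless $Y$ is a positive multiple of $\omega$. That would put $(\omega,P)$ in $\mathcal K$, which the hypothesis of (b) excludes. Since $\Lambda\to\infty$, both assertions hold far along the sequence, a contradiction.

*Part (c).* For large $A$, (10) shows that $\gamma_P$ changes by at most $\zeta$ within a block or remainder. A block that starts with $\gamma_P\in[u,u+\zeta]$ increases $\gamma_P$, by (b). A block that starts above $u+\zeta$ ends above $u$. So $\gamma_P\ge u$ at every block endpoint, and (c) follows. ∎

Splitting a stretch $[l,k)$ into blocks, we obtain from (a) and (10) that
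$$
c\sum_{l\le i<k}\alpha_i-C\ \le\ q_k-q_l\ \le\ C\sum_{l\le i<k}\alpha_i+C. \tag{11}
$$
The constants in (11) also depend on $A$.

## C Proof of Theorem 3.3

Constants may now depend on the run, and $n$ is large. We have $B_n\asymp b_n\asymp e^{rn}$. Put $s_n=(\operatorname{tr}V_n)^{1/2}$. By (4) and (7), $ce^{-q_n}\le|g_n|\le e^{-rn}s_n$. Hence
$$
CR_n^L\ge q_n\ge rn-\log s_n-C. \tag{12}
$$

**Part (a).** Suppose $s_n$ is bounded. Then $P_n$ converges to an invertible matrix, and $(e^{rk}|g_k|)$ is square summable. By (6),
$$
|\theta_{n+1}-\theta_n|\le C\sum_{k\le n}(\beta_1e^r)^{n-k}e^{rk}|g_k|.
$$
Since $\beta_1e^r<1$, the steps are square summable, so $R_n=o(\sqrt n)$. This contradicts (12) when $L\le2$.

**Convergence of the preconditioner.** Now assume the hypotheses of (b). From (6) and $g_n=m_n-\beta_1m_{n-1}$, we get $b_n|g_n|\le Cs_n\Delta_nR_n^{1-L}$. Therefore
$$
0\le1-s_{n-1}^2/s_n^2\le CR_n^{2-2L}.
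$$
The right side tends to zero, so $\log s_n=o(n)$. Now (12) gives $R_n\ge cn^{1/L}$, which makes the right side summable. Thus $s_n$ is bounded and $V_n$ converges. By Assumption 3.2, $P_n\to P\succ0$.

Consequently, there is $K$ such that, for every $A$, all late steps are regular for this $P$. Their total mass is infinite, by (11) and $q_n\to\infty$.

**Convergence of the margin.** The sequence $\gamma_P(\theta_n)$ is bounded and has a positive lower limit. Suppose its lower and upper limits differ. Lemma B.1 gives a $\zeta$-barrier $u$ strictly between them, with $u-\zeta$ above the lower limit. Apply Lemma B.2(c) from a late step at which $\gamma_P\ge u$. It keeps $\gamma_P\ge u-\zeta$ forever, a contradiction.

**Limit directions.** Suppose a limit point $\omega$ satisfies $\operatorname{dist}((\omega,P),\mathcal K)\ge3\zeta>0$. Choose $A$ for this $\zeta$. Start at a late step whose direction is within $\zeta$ of $\omega$, and cut the subsequent steps into blocks with starting indices $n_1<n_2<\cdots$.

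Block $i$ changes $\log R$ and the direction by at most $CAR_{n_i}^{-L}$. Since $R_n\to\infty$, we have $\sum_iR_{n_i}^{-L}=\infty$. Stop when this sum first exceeds $\zeta/(2CA)$. All blocks used start within $2\zeta$ of $\omega$. By Lemma B.2(b), they increase $\gamma_P$ by at least $\zeta/(2CA)$ in total.

This happens arbitrarily late, contradicting the convergence of $\gamma_P$. So $(\omega,P)\in\mathcal K$. As $q(\omega)>0$, the multiplier is positive by Euler's identity, and $\omega$ is a $P$-KKT direction.

**Rates.** By (9), $\alpha_n\le C$. By (9) and (11), late indices $l<k$ satisfy
$$
\log(\alpha_k/\alpha_l)\ge\sum_{l\le i<k}(r-C_1\alpha_i)-C .
$$
Fix a late index $n_1$ and put $\alpha_*=\min\{\alpha_{n_1},r/C_1\}$. Given $k>n_1$, let $l\in[n_1,k)$ be the last index with $\alpha_l\ge\alpha_*$. The term $i=l$ is bounded below, and the later terms are nonnegative. Hence $\alpha_k\ge c$.

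We conclude that $e^{rn-q_n}q_n^{2-2/L}\asymp1$. This gives $q_n\sim rn$ and both stated rates. ∎

## D Proof of Theorem 3.4

Put $\nu=\max\{1-\beta_2,1/n_0,\Delta_{n_0}\}\le\delta$. Normalize so that $\operatorname{tr}V_{n_0}=1$. In this proof, regularity refers to the matrix $P=P_{n_0}$.

**Choice of constants.** There is $K_0=K_0(\kappa)\ge1$ with $K_0^{-1}I\preceq P\preceq K_0I$. Thus $\gamma_P(\theta_{n_0})\ge\gamma_0:=\kappa^{-1}K_0^{-L/2}$.

Cover this compact set of matrices by finitely many neighborhoods from Lemma B.1. We obtain one $\zeta\le\gamma_0/4$ such that each such $P$ has a $\zeta$-barrier in $[\gamma_0/2,\gamma_0]$. Let
$$
K=\max\{K_0,\ 4K_0^{L/2}/\gamma_0,\ 4/(1-\beta_1)\},
$$
and fix $A\ge2K$ as in Lemma B.2. None of these constants depends on $h$, $\beta_2$ or $\delta$. We choose $\delta$ last.

For $k\ge n_0$ we have $c_k\le2\nu$ and $b_k/b_{k-1}\le1+4\nu$. So for small $\delta$, the bound $B_k\le K\min\{b_{k-1},b_k\}$ holds for all $k\ge n_0$, and step $n_0$ is regular.

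Assume that steps $n_0,\dots,n$ are regular. We prove four estimates for $n_0\le k\le n+1$, with constants independent of $n$.

**1. Margin and norm.** Lemma B.2(c) gives $\gamma_P(\theta_k)\ge\gamma_0/4$, so $q_k\ge R_k^L/K$. Let $S_k=\sum_{n_0\le i<k}\alpha_i$. Since $q_{n_0}\ge\delta^{-L}/\kappa$, (11) gives, for small $\delta$,
$$
q_k\ge c(q_{n_0}+S_k)\ge4,\qquad R_k\ge c/\delta\ge A^2. \tag{13}
$$

**2. Feedback on the step size.** The last relation in (9) now holds up to $k=n+1$. For $n_0\le l<k$, it gives
$$
\log\frac{\alpha_k}{\alpha_l}\le C+4\nu(k-l)-(q_k-q_l)+\Big(2-\frac2L\Big)\log\frac{q_k}{q_l}.
$$
Because $q_l\ge4$ and $q_k-q_l\ge-C$, the last term is at most $\frac12(q_k-q_l)+C$. By (11),
$$
\log\frac{\alpha_k}{\alpha_l}\le C+\sum_{l\le i<k}(4\nu-c_*\alpha_i)
$$
for a constant $c_*>0$.

Using (9), choose $C_*\ge4/c_*$ with $\alpha_{n_0}\le C_*\nu$. Let $l\in[n_0,k)$ be the last index with $\alpha_l\le C_*\nu$. All terms with $i>l$ are negative, so
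$$
\alpha_k\le C\nu. \tag{14}
$$

**3. Preconditioner.** We have $|b_kg_k|\le C\alpha_kR_k^{1-L}$. By (6), (13) and (14),
$$
\begin{aligned}
\operatorname{tr}(V_{n+1}-V_{n_0})
&\le\frac{C\nu^2}{h^2}\sum_{k=n_0+1}^{n+1}\alpha_k(q_{n_0}+S_k)^{2/L-2}\\
&\le\frac{C\nu^2}{h^2}\int_{q_{n_0}}^\infty s^{2/L-2}\,ds
\le\frac{C\nu^2}{h^2}R_{n_0}^{2-L}\le C\delta^2 .
\end{aligned}
$$
The integral is finite because $L>2$. The map $\Phi$ is uniformly continuous on $\{V\succeq0:\operatorname{tr}V\le2\}$. Hence $\|P_{n+1}-P\|\le A^{-2}$ for small $\delta$.

**4. Momentum.** Put $x_k=R_k^{L-1}b_k|m_k|$, so that $x_{n_0}\le C\nu$. For $k>n_0$, the ratio $b_k/b_{k-1}$ is at most $1+4\delta$, and $R_k/R_{k-1}=1+O(\delta^L)$. For small $\delta$, therefore,
$$
x_k\le\tfrac12(1+\beta_1)x_{k-1}+C\alpha_k .
$$
By (14), $x_k\le C\nu$. Then (6) gives $\Delta_{n+1}\le C\nu\le K$.

Step $n+1$ is thus regular. By induction, so are all later steps. Since $b_k\to\infty$, (9) and (14) force $q_k\to\infty$. This proves the hypotheses of Theorem 3.3(b). The comparison of the limit with $P_{n_0}$ follows from $\|P_k-P_{n_0}\|\le A^{-2}\le1/(2K)$. ∎

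## E Proof of Corollary 3.5

Let $\mathcal L_\sigma=\sum_je^{-f_{j\sigma}}$. We identify the diagonal matrix $P_n$ with its diagonal.

**Lemma E.1.** *Take the optimizer, loss, depth, $\beta_1$ and $\theta_0$ as in Corollary 3.5. Every sequence of runs with $h\to0$ and $(1-\beta_2)/h\to0$ has a subsequence along which*
$$
\big(\theta_{\lfloor t/h\rfloor},\ \sqrt h\,P_{\lfloor t/h\rfloor}\big)\to(\theta(t),p(t))
$$
*locally uniformly on $[0,\infty)$. There are probability weights $\mu_\sigma(t)$, supported on $\{\sigma:\theta(t)\in\overline{\mathcal C_\sigma}\}$, such that, with $\bar g=\sum_\sigma\mu_\sigma\nabla\mathcal L_\sigma(\theta)$, almost everywhere*
$$
\theta'=-\sqrt t\,\frac{\bar g}{p},\qquad (p^2)'=\sum_\sigma\mu_\sigma(\nabla\mathcal L_\sigma)^2,\qquad \mathcal L'=-\sqrt t\sum_i\frac{\bar g_i^2}{p_i}. \tag{15}
$$

*Suppose that $\mathcal L(\theta(t))<1$ for some $t$. Suppose also that either all $\nabla f_j$ are continuous or $\liminf_{t\to\infty}q/|\theta|^L>0$. Then $p(t)$ has a finite limit $p^*$. All runs far enough along the subsequence satisfy the hypotheses of Theorem 3.4, and their limits (5) satisfy $p^*/3\le\sqrt h\,P\le3p^*$.*

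*Proof.* *Compactness.* On a small cube around $\theta_0$, each partial derivative is within a factor of two of its initial value. While the iterates remain there, each coordinate moves by at most $4h$ per step. So they remain there for $t_0/h$ steps, where $t_0>0$ is fixed. Consequently, the diagonal of $\hat V_n$ is at least some $c_T>0$ for $n\le T/h$.

Up to time $T$ and the exit from any fixed ball, the steps and the increments of $hP_n^2$ are $O(h)$. Arzelà–Ascoli gives the limits $\theta$ and $p$. Let $\mu_\sigma$ be weak-$*$ limits of the indicators of $\theta_{\lfloor t/h\rfloor}\in\mathcal C_\sigma$. The partial sums of $\hat m_k-g_k$ are bounded, so $\hat m$ and $g$ have the same weak limit $\bar g$. Also $\Phi(\hat V_{\lfloor t/h\rfloor})\to p(t)/\sqrt t$ for $t>0$. This proves the first two equations.

On $\{\mu_\sigma>0\}$, the Lipschitz functions $\mathcal L\circ\theta$ and $\mathcal L_\sigma\circ\theta$ agree, so their derivatives agree almost everywhere. Averaging gives the third equation. It implies $\int|\theta'|^2\le c_T^{-1/2}\mathcal L(\theta_0)$, independently of the ball. A large enough ball is therefore not exited before time $T$. A diagonal argument covers $[0,\infty)$.

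*The margin when gradients are continuous.* In this case $(p^2)'=\bar g^2$, so
$$
\sum_ip_i'=-\frac{\mathcal L'}{2\sqrt t}, \tag{16}
$$
and $p$ is bounded. Once $\mathcal L<1$, put $Q=-\log\mathcal L\in(0,q]$, $E=\sum_ip_i\theta_i^2$ and $J=\sum_ip_i\theta_i\theta_i'$. Euler's identity gives $J\ge\sqrt t\,L\mathcal LQ$. By Cauchy–Schwarz,
$$
Q'=\frac{\sum_ip_i(\theta_i')^2}{\sqrt t\,\mathcal L}\ge\frac{J^2}{E\sqrt t\,\mathcal L}\ge\frac{LQJ}{E}.
$$
Also $(\log E)'\le2J/E+\sum_i(\log p_i)'$. Hence $QE^{-L/2}\prod_ip_i^{L/2}$ is nondecreasing, and $\liminf q/|\theta|^L>0$.

*Reaching the criterion.* In both cases, for large $t$ we now have $q\ge c$ and $q\ge c|\theta|^L$. Euler's identity gives
$$
|\bar g|\ge c\mathcal L|\theta|^{L-1}\ge c|\nabla\mathcal L_\sigma|\qquad\text{whenever }\mu_\sigma>0.
$$
By (15), $|p|'\le C|\bar g|^2/|p|\le-C\mathcal L'/\sqrt t$. So $p$ increases to a finite limit $p^*$.

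It follows that $-\mathcal L'\ge c\sqrt t\,\mathcal L^2$, and hence $\mathcal L=O(t^{-3/2})$. Since $|\theta|^L\asymp\log(1/\mathcal L)$, we obtain
$$
|\theta|\to\infty,\qquad \sqrt t\,\mathcal L\,|\theta|^{2L-2}\to0.
$$

Choose $\kappa$ so that $q\ge2|\theta|^L/\kappa$ and $\max_ip_i\le\frac\kappa2\min_ip_i$ for all large $t$. Let $\delta$ be given by Theorem 3.4. For $n_0=\lfloor t/h\rfloor$ with $t$ large,
$$
\limsup\ \Delta_{n_0}/h\le C\sqrt t\,\mathcal L(\theta(t))\,|\theta(t)|^{2L-2},
$$
where $C$ is independent of $t$.

Fix $t$ large. Far along the subsequence, $R_{n_0}\ge1/\delta$, and each of $\Delta_{n_0}$, $1/n_0$ and $1-\beta_2$ is at most $\delta h$. So Theorem 3.4 applies. Its last assertion gives the comparison with $p^*$, because $p(t)$ is close to $p^*$. ∎

If the corollary failed, there would be a sequence of counterexamples with $h\to0$ and $(1-\beta_2)/h\to0$. Conditions 2 and 3 pass to the limit in Lemma E.1. Theorem 3.4 then applies far along a subsequence, a contradiction. ∎

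## F Proof of Theorem 4.1

**Part (a).** Since $\|\xi\|_1\le\frac12$, the test error is zero whenever $a\ne0$, $w_0>0$ and $w_0\ge\|w_\perp\|_\infty$. At such a point with $a>0$, both $\partial_a\mathcal L$ and $\partial_{w_0}\mathcal L$ are negative. By induction, Lion at step $n$ has $a=1+nh$, $w_0=1/M+nh$ and $\|w_\perp\|_\infty\le nh$.

At a KKT direction, every element of $D$ has a positive $w_0$-coordinate. For the $\ell_\infty$ problem, some such element is a positive multiple of a subgradient of $\|\cdot\|_\infty$. This forces $w_0=\|\theta\|_\infty$. For the $\ell_2$ problem, $w$ is a nonzero nonnegative combination of the training vectors $z_j$, so again $w_0\ge\|w_\perp\|_\infty$.

**Part (b).** For large $N$, both kinds of example occur with probability at least $1-\varepsilon/2$. Almost surely on this event, the vectors $\xi_j$ of the hard examples are linearly independent, and their sum has no zero coordinate. Fix such a sample, leaving $M$ free. All initial partial derivatives are nonzero. Consider any limit $(\theta(t),p(t))$ from Lemma E.1.

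*The loss drops below one.* Here constants may depend on $M$. Suppose that $\mathcal L\ge1$ forever. Then $|\partial_{w_0}\mathcal L|\ge a^2$. By (16), $p$ is bounded above and away from zero for $t\ge1$.

In the time variable $s=\frac23t^{3/2}$, equation (15) gives $\int^\infty a^4\,ds<\infty$ and $|dw/ds|\le Ca^2$. Hence $|w|^2\le Cs$ for large $s$. On the other hand, $\mathcal L\le\mathcal L(\theta_0)<N$ forces $a^2|w|\ge c$. Thus $a^4\ge c/s$, contradicting integrability. So the second half of Lemma E.1 applies.

*The informative weight becomes expensive.* From now on, constants may depend on the sample but not on $M$. While all partial derivatives stay within a factor of two of their initial values, each coordinate has speed at most $4$. Over a time $\tau/M$, the quantities $a$ and $\langle w,z_j\rangle$ then change by factors $1+O(\tau)$. For a small constant $\tau$, the partial derivatives therefore remain within that factor of two on $[0,\tau/M]$.

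Initially $|\partial_{w_0}\mathcal L|\ge cM$ and $|\partial_a\mathcal L|\ge c$. Hence
$$
p_{w_0}^*\ge cM^{1/2},\qquad p_a(t)\ge c\min\{t,1/M\}^{1/2}.
$$
Put $t_1=M^{-1/2}$. By (15), for $t\le t_1$,
$$
|a(t)-1|^2\le t_1\int_0^{t_1}(a')^2\le t_1N\sup_{0<u\le t_1}\frac{\sqrt u}{p_a(u)}\le CM^{-1/4}.
$$
So $|\partial_{w_i}\mathcal L|\le C$ on $[0,t_1]$ for every noise coordinate $i\ge1$. By (16),
$$
p_{w_i}^*\le p_{w_i}(t_1)+\frac{N}{2\sqrt{t_1}}\le CM^{1/4}.
$$

These bounds hold for every subsequential limit. By Lemma E.1, there is therefore $h_0>0$ such that every run in (b) satisfies the conclusions of Theorem 3.3(b), and the diagonal entries of its limit $P$ satisfy
$$
\max_{i\ge1}P_{w_i}/P_{w_0}\le CM^{-1/4}. \tag{17}
$$
In particular, the training loss tends to zero.

*The test error.* Take a $P$-KKT direction and rescale its $w$-part so that $\min_j\langle w,z_j\rangle=1$. It satisfies the optimality conditions of the strictly convex problem
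$$
\min_w\ \sum_{i\ge0}P_{w_i}w_i^2\quad\text{subject to}\quad\langle w,z_j\rangle\ge1\ \text{ for all }j.
$$
So all limit directions have the same rescaled $w$-part, and $w_0\ge1/M$.

By linear independence, there is a vector $v$, independent of $M$, with $\langle v,\xi_j\rangle=1$ for all hard training examples. The point $(1/M,v)$ is feasible. Comparing objective values and using (17),
$$
w_0^2\le M^{-2}+C|v|^2M^{-1/4}.
$$
For large $M$, this gives $w_0\le\varepsilon/(2N)$. A hard training example then has $\langle w_\perp,\xi_j\rangle\ge\frac12$, so $\|w_\perp\|_\infty\ge1$.

For a fresh $\xi$, the variable $\langle w_\perp,\xi\rangle$ is therefore symmetric, with density at most $N$. The test error converges to
$$
(1-\varepsilon)\,\mathbb P\big(\langle w_\perp,\xi\rangle<-w_0\big)\ge(1-\varepsilon)\big(\tfrac12-Nw_0\big)\ge\tfrac12-\varepsilon .
$$
The required lower bound on $M$ is almost surely finite on our event and does not depend on $\beta_1$. Choose a deterministic $M$ that exceeds it except with probability $\varepsilon/2$. ∎

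## G Proofs for Section 5

**Proof of Proposition 5.1.** Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $|P_n^{-1}m_n|\le Ce^{-rn}$. So the steps are bounded and $R_n=O(n)$.

Fix $n_1$ beyond which $P_n$ is invertible and $q_n\ge cR_n^L$. Given $k>n_1$, let $l$ be the last index in $[n_1,k]$ with $q_l\le2rl$, or let $l=n_1$ if there is none. Then $R_l\le Ck^{1/L}$. The matrices $P_n$ are diagonal and nondecreasing, so
$$
|\theta_k-\theta_l|\le B_l|P_l^{-1}m_l|+C\sum_{l<j<k}B_j|g_j|\le C+C\sum_je^{-rj}j^{L-1}\le C .
$$
Hence $R_k\le Ck^{1/L}$. ∎

**Proof of Proposition 5.2.** Since $R_n=O(n)$ and $q_n/n\to\infty$, we have $|g_n|^{1/n}\to0$. Fix a coordinate $i$ and consider the entire function $G(z)=\sum_kg_{k,i}z^k$. After multiplication by $\rho_2^{1-n}$, the argument of the sign in Example 1.3 converges to $\rho_1(1-\rho_2)G(1/\rho_2)$. So the claim holds unless $G\not\equiv0$ and $G(1/\rho_2)=0$.

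The function $G$ itself depends on $\rho_2$. We therefore consider all nonzero entire functions obtained in this way from arbitrary paths that start at $\theta_0$ and have increments in $h\{-1,0,1\}^d$. It suffices to show that the union of their zeros in $(1,\infty)$ has measure zero.

For each such zero $z$, there are integers $j\ge0$ and $Z,K\ge1$ with
$$
z\le Z,\qquad G^{(j)}(z)=0,\qquad |G^{(j+1)}(z)|\ge1/K,\qquad |g_{k,i}|\le K(4^{d+1}Z)^{-k}\ \text{ for all }k.
$$
Fix $(j,Z,K)$, and let $G_n$ be the partial sum of $G$ through degree $n$. On $[0,2Z]$ we have $|G^{(j)}-G_n^{(j)}|\le C4^{-dn}$ and $|G^{(j+2)}|\le C$, uniformly over these paths. Hence, for large $n$, the polynomial $G_n^{(j)}$ changes sign within $C4^{-dn}$ of $z$.

There are at most $3^{dn}$ possible polynomials $G_n^{(j)}$, each with at most $n$ sign changes. The zeros associated with $(j,Z,K)$ thus have outer measure at most $Cn(3/4)^{dn}$, which tends to zero. A countable union completes the proof. ∎
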